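# Separating Status Sampling from Updating: A Sharp Factor of Two for the Age of Information of One Flow in Any Network with I.I.D. Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—When generating and transmitting status packets both consume energy, minimizing the age of information (AoI) couples the two decisions, and the state space grows exponentially with the network. In this paper, the gain from this joint design is bounded for channels that are i.i.d. over time with known statistics. First, one device and one destination are connected by an arbitrary network with fading, erasures, interference, and average energy budgets. Periodic sampling, with each sample handled by an independent run of one single-packet strategy and dropped when the next is ready, is shown to achieve less than twice the minimum average AoI. The factor two is best possible for this class of policies. For lines of reliable, non-interfering stages, an explicit formula gives the minimum AoI in excess of the number of stages to within a factor of two, which is again sharp. The formula becomes exact as the number of statistically identical, equally budgeted hops grows. For lines with independent fading, erasures, and interference, a $(1+\epsilon)$-optimal policy is computed, for each fixed $\epsilon$, in time polynomial in the input size and the optimal AoI. Finally, for any number of independently fading networks that share one collision channel, a semi-distributed policy matches any achievable AoI vector within a factor of 10.

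## I. Introduction

A status update in the Internet of Things (IoT) is often sensed, processed in several steps, and relayed over fading links before it is used. Every step consumes energy. Freshness at the destination is measured by the age of information (AoI) [2], the time since the newest delivered sample was taken.

Zhou and Saad [1] formulated AoI minimization with a sampling cost and a channel-dependent updating cost as a constrained Markov decision process (CMDP). Its state contains two ages, one at the device and one at the destination. Each further processing step, relay, or device adds at least one more.

Earlier results fall into two groups. The first optimizes over all policies in shallow networks. Banerjee and Ulukus [3] solve the problem for one erasure link with separate sampling and transmission budgets, and also give 4- and 2-approximations for that link. Gu et al. [4] treat two hops. For single-hop networks, Talak et al. obtain a factor of four with observed channels [5], and separate packet generation from scheduling for queued sources [6]. Tang et al. [7] handle power budgets when the number of channels grows with the number of devices.

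The second group treats deep networks under given arrival processes or restricted policies [8]–[11]. For memoryless forwarding on a line, the AoI is a sum over hops [9], [10]. However, Tripathi et al. [10] show that the best stationary randomized schedule can lose a factor proportional to the number of hops, and they identify near-optimal low-complexity multi-hop control as an open problem. We know of no earlier guarantee that covers fading-dependent costs and sampling costs and is independent of network size.

The main contribution of this paper is to show that, with i.i.d. channels, the minimum AoI is determined up to a universal constant by the problem of delivering *one* packet. In particular:

- For one device and one destination in any network, periodic sampling with one packet in flight is within a factor of two of the optimum under the same budgets. The constant is sharp (Theorem 1).
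- For reliable, non-interfering lines, we give a formula for the excess AoI that is accurate within a sharp factor of two (Theorem 2). It is asymptotically exact on long homogeneous lines (Theorem 3). For independently fading lines, with erasures and interference allowed, we give a pseudo-polynomial approximation scheme (Theorem 4).
- For devices with independent networks on one collision channel, a per-device decomposition loses at most a factor of 10, for any number of devices and hops (Theorem 5). This decomposition differs from the Q-factor method of [1], which we do not analyze.

Several tools are borrowed. Fixed-deadline restarts come from Luby et al. [12], and the per-stage stopping problem is the classical search problem [13]. Our stage-wise potentials, and the comparison of periodic policies with a universal lower bound, follow ideas from multi-echelon inventory theory [14], [15].

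Section II treats general networks, Section III lines, and Section IV multiple devices. Section V gives extremal examples, and Section VI concludes.

## II. Separated Sampling and Updating for a Single IoT Device

### A. System Model

*1) Monitoring Model:* A finite network contains an IoT device, node $1$, and a destination $d\neq1$. Slots are indexed by $t=0,1,\dots$. The channel state $h(t)$ of the whole network is i.i.d. over time, with a known law on a finite set. Different links may be correlated within a slot.

After observing $h(t)$, the controller chooses a sampling action $s(t)\in\{0,1\}$ and an updating action $u(t)$ from a finite set $\mathcal U(h(t))$. It then observes a random set $\ell(t)$ of successful directed links, whose conditional law depends only on $(h(t),u(t))$. This covers routing, broadcasting, power control, erasures, and interference. Every $\mathcal U(h)$ contains an idle action with no link and no cost. There are $J$ budgets, and the slot costs
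$$\mathbf C(t)=s(t)\mathbf C_s+\mathbf C_u(h(t),u(t)),$$
where $\mathbf C_s$ and $\mathbf C_u(h,u)$ lie in $[0,\infty)^J$.

*2) Age of Information Model:* Let $\sigma_v(t)$ be the sampling slot of the newest packet at node $v$ at the beginning of slot $t$, with $\sigma_v(0)=-1$. If $s(t)=1$, then $\sigma_1(t+1)=t$. In all other cases,
$$\sigma_v(t+1)=\max\big(\{\sigma_v(t)\}\cup\{\sigma_{v'}(t):(v',v)\in\ell(t)\}\big).\tag{1}$$
The AoI is $A(t)=t-\sigma_d(t)$. With two nodes, a reliable link, and one budget, this is the single-device model of [1] without the age caps.

For an integer $r\ge0$, let $R(r)=\min\{t:\sigma_d(t)\ge r\}$. We picture a *marker* that is created at time $r$ and delivered at time $R(r)$. Since $A(t)$ counts the undelivered markers,
$$\sum_{t<N}A(t)=\sum_{r<N}\big(\min\{R(r),N\}-r\big).\tag{2}$$

### B. Problem Formulation

Let $\bar A(\pi)$ and $\bar{\mathbf C}(\pi)$ be the upper limits of the expected time averages of $A(t)$ and $\mathbf C(t)$ under a policy $\pi$. The benchmark is
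$$\bar A^*=\inf\{\bar A(\pi):\bar{\mathbf C}(\pi)\le\mathbf B\},\tag{3}$$
taken over all causal, randomized, history-dependent policies. We assume that $\bar A^*<\infty$.

**Definition 1.** A *separated policy* consists of a real period $T\ge1$ and a single-packet strategy lasting at most $\lfloor T\rfloor$ slots. Samples are taken in slots $\lceil\xi+jT\rceil$, $j\ge0$, where $\xi$ is drawn once, uniformly from $[0,T)$. After each sample, an independent run of the strategy chooses the updating actions, using only what it observes during that run. Earlier samples are never forwarded again.

The sampler thus receives no feedback, and no decision depends on the AoI at the destination. Discarding packets cannot lower the AoI, so allowing it does not change (3).

**Lemma 1.** Suppose that the strategy delivers its packet with probability $\beta>0$, takes $\Theta$ slots on average when it does, and has expected cost $\mathbf e$, including $\mathbf C_s$. Then $\bar{\mathbf C}=\mathbf e/T$ and
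$$0\le\bar A-\Big[T\Big(\frac1\beta-\frac12\Big)+\Theta\Big]\le1.\tag{4}$$

*Proof:* See Appendix A.

### C. Separation Theorem

**Theorem 1.** In the model of Section II-A:

A) Every network has a separated policy with $\bar{\mathbf C}\le\mathbf B$ and $\bar A\le2\bar A^*-1$.

B) For every $c<2$, there is a network in which every separated policy has $\bar A>c\bar A^*$.

*Proof:* See Appendix B for A) and Section V-A for B).

By Lemma 1, a separated policy sees the network only through the reliability, delay, and energy of one packet. Theorem 1 shows that feedback to the sampler, knowledge of all ages, and coordination of packets in flight are together worth at most a factor of two. We make no claim about the complexity of the single-packet problem on general graphs. For lines, we next obtain explicit and near-optimal solutions.

## III. Sampling and Updating over Lines of Arbitrary Length

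### A. System Model

A *line* has nodes $1,\dots,n$, with $d=n\ge2$. The physical process is node $0$, with $\sigma_0(t)=t$. Stage $1$ is sampling and has a constant cost. Stage $i\ge2$ is the link $(i-1,i)$, which may be a processing step or a radio hop. Its cost $c_i(t)$ and its success probability are functions of its own channel state.

Stage $i$ is charged to budget $j(i)$, and all budgets are positive. We write $u_i(t)=1$ if stage $i$ is active. The sets of links that may be active together form a fixed family that is closed under taking subsets.

A *pipeline* is a line in which every activation succeeds and all stages may be active together. The single-device model of [1] is a pipeline with $n=2$. On any line, $\bar A^*\ge n$, and we call $\bar A-n$ the *excess AoI*.

### B. Periodic Threshold Policies for Pipelines

Let $e_i(p)=\frac1p\int_0^pQ_i(v)\,dv$, where $Q_i$ is the quantile function of $c_i$. This is the mean cost over the cheapest fraction $p$ of channel states.

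A *periodic threshold policy* samples every $T\in\mathbb N$ slots. Stage $i\ge2$ fires when it has a new packet to forward and its channel lies in the cheapest fraction $p_i$, with ties randomized. Setting $p_1=1$, we have
$$\bar A-n=\frac{T-1}2+\sum_i\Big(\frac1{p_i}-1\Big),\qquad \bar C_j\le\frac1T\sum_{i:j(i)=j}e_i(p_i).\tag{5}$$

For multipliers $\boldsymbol\lambda\ge0$ and $y>0$, define
$$x_i(y)=\min_{0<p\le1}\Big\{y\Big(\frac1p-1\Big)+\lambda_{j(i)}e_i(p)\Big\},\qquad X(y)=\sum_ix_i(y),\tag{6}$$
and set $x_i(0)=0$. Thus $x_i(y)$ is the cost of moving one packet through stage $i$ when each slot of waiting costs $y$. Let
$$V(\boldsymbol\lambda)=\min_{T\in\mathbb N}\Big\{\frac{T-1}2+\frac{X(T)}T\Big\},\qquad U=\max_{\boldsymbol\lambda\ge0}\{V(\boldsymbol\lambda)-\boldsymbol\lambda\cdot\mathbf B\}.\tag{7}$$

**Theorem 2.** Every pipeline satisfies
$$U/2\le\bar A^*-n\le U.$$
Feasible mixtures of periodic threshold policies come arbitrarily close to AoI $n+U$. The lower bound holds with equality for some pipelines with $n=2$.

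*Proof:* See Appendix C, and Section V-A for the equality.

The number $U$ depends only on the budgets and the marginal cost laws. Hence neither the order of the links nor their correlation within a slot can change the excess AoI by more than a factor of two. The next result shows that the gap closes when $U$ is large and no stage dominates the random part of the cost. Let
$$\psi(\delta)=\delta^{1/3}\big(\tfrac32+\ln(1+\delta^{-1/3})\big).$$

**Theorem 3.** Consider a pipeline. Let $\boldsymbol\lambda$ attain the maximum in (7), and put $Y=2V(\boldsymbol\lambda)+1$ and $\underline c_i=\lambda_{j(i)}\min c_i$.

A) If $\delta Y^2\ge Y+\max_i\{x_i(Y)-\underline c_i\}$, then
$$\bar A^*\ge n+U-(6U+3)\psi(\delta).\tag{8}$$

B) Suppose that stages $2,\dots,n$ have the same cost law, and that they either share one budget or each have a budget of their own, all of the same size. Then (8) holds with $\delta=2/\min\{n,U+1\}$. In particular,
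$$\bar A^*=\big(1-O(n^{-1/3}\log n)\big)(n+U),$$
uniformly over cost laws, sampling costs, and budgets. Moreover, $(\bar A^*-n)/U\to1$ when both $n$ and $U$ tend to infinity.

*Proof:* See Appendix D.

On long homogeneous pipelines, where the CMDP is largest, one clock and one fixed threshold per hop, up to mixing, are therefore asymptotically optimal.

### C. Algorithm Design for General Lines

To approach $\bar A^*$ on a general line, it suffices to track a bounded number of markers. A marker $r$ sits at the last node $i$ with $\sigma_i\ge r$, and it advances whenever the next stage is active and succeeds.

Consider a frame of $H=mT$ slots with markers $0,T,\dots,(m-1)T$. Let $\tau_j=R(jT)-jT$, and put
$$M_j=\mathbb E\min\{\tau_j,H-jT\},\qquad q_j=\Pr(\tau_j>H-jT).$$
For a parameter $a$, the *frame problem* is
$$\min\ \frac{T-1}2+\frac1m\sum_{j<m}(M_j+aq_j)\quad\text{s.t.}\quad M_0+aq_0\le a,\quad \mathbb E\sum_{t<H}\mathbf C(t)\le H\mathbf B.\tag{9}$$

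**Algorithm 1: Approximation Scheme for Lines**

1. Set $m=\lceil8/\epsilon^2\rceil$ and $a=2$.
2. Set $T=\lceil\epsilon a/4\rceil$ and solve (9) as a linear program.
3. If (9) is infeasible or its value exceeds $a/2$, double $a$ and return to Step 2.
4. Repeat the best frame policy found, independently in successive frames.

**Theorem 4.** Consider a line with rational data whose stages have independent channel states and independent successes. Suppose that each stage has at most $N_h$ channel states and that the interference family has a polynomial-time membership test. For $0<\epsilon\le1$, Algorithm 1 returns a feasible policy with $\bar A\le(1+\epsilon)\bar A^*$. Its running time is $(nN_h)^{O(1/\epsilon^2)}$ times a polynomial in $\bar A^*$ and the input length.

*Proof:* See Appendix E.

In comparison, the direct CMDP has one age coordinate and one channel coordinate per stage, so its size is exponential in $n$.

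## IV. Semi-Distributed Sampling and Updating for Multiple IoT Devices

### A. System Model and Problem Formulation

Each of $K$ devices has its own network and budgets, as in Section II-A. Channel states and link outcomes are independent across devices. Some updating actions are designated *radio actions*, and at most one device may take a radio action in a slot. Sampling and idling do not use the radio. The multi-device model of [1], without age caps, is the case of one link per device.

The *airtime* of a policy is the long-run expected fraction of slots in which it takes a radio action. We design one separated policy per device, coupled to the others only through the total airtime, and then interleave them.

### B. Algorithm Design

**Algorithm 2: Semi-Distributed Interleaving**

1. Start each separated policy in steady state, by extending its sampling grid into a fictitious past. Set $P=1$.
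2. In each slot, every device $k\ge P$ draws the next step of its policy for its current channel state. It reports one bit, which says whether that step is a radio action.
3. If $k^*$ is the first device to report a radio action, devices $P,\dots,k^*$ execute their steps and $P\leftarrow k^*+1$. If there is none, devices $P,\dots,K$ execute their steps and $P\leftarrow1$.
4. All other devices idle, discard their draws, and do not advance their policy clocks. Return to Step 2.

**Theorem 5.** In the model of Section IV-A, suppose that some feasible joint policy achieves finite average AoIs $\bar A_1,\dots,\bar A_K$.

A) There are separated policies, one for each device alone, that meet the budgets, have total airtime at most $1$, and have average AoIs $a_k\le2\bar A_k-1$.

B) Given any separated policies that meet the budgets, have total airtime at most $1$, and have finite AoIs $a_k$, Algorithm 2 is collision-free, meets the budgets, and gives device $k$ an average AoI of at most $5(a_k+1)$.

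Consequently, all devices can simultaneously be given AoI at most $10\bar A_k$.

*Proof:* See Appendix F.

Because the bound holds device by device, it also holds for every weighted sum. We do not claim that the constant 10 is sharp.

## V. Examples and Analysis

### A. Sharpness of the Two Factors

*1) Theorem 1:* Take nodes $1,\dots,L$ and a destination $d$, with zero costs. Let $h\in\{1,\dots,L\}$ satisfy $\Pr(h\le l)=1/(L+1-l)$. The only non-idle action reliably activates all links $(l,l+1)$ and all links $(l,d)$ with $l\ge h$.

Suppose that this action is used in every slot. In its $l$th slot, a packet is held by nodes $1,\dots,l$, so it is delivered if $h\le l$. Its delivery slot is therefore uniform on $\{1,\dots,L\}$. Sampling in every slot and applying (2) gives $\bar A^*\le(L+3)/2$.

For a separated policy, using this action in all $H=\lfloor T\rfloor$ slots is best on every sample path. If $H\le L$, then $\beta=H/L$ and $\Theta=(H+1)/2$. If $H>L$, then $\beta=1$ and $\Theta=(L+1)/2$. In both cases (4) gives $\bar A\ge L$. Letting $L\to\infty$ proves Theorem 1-B).

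*2) Theorem 2:* Take $n=2$, free sampling, and budget $B=L/3$. For $z=0,\dots,L$, let
$$\Pr(h\le z)=p^{(z)}=\frac1{L+1-z},$$
and let state $z$ cost $z(L+1)-z(z-1)/2$. These costs increase with $z$, and induction gives $e_2(p^{(z)})=z(z+1)/2$.

The expression in (6) is affine in $1/p$ between consecutive points $p^{(z)}$ and decreasing in $p$ below $p^{(0)}$. For $\lambda=1$ and integer $y\ge1$, it follows that
$$x_2(y)=\min_z\Big\{y(L-z)+\frac{z(z+1)}2\Big\}\ge Ly-\frac{y(y-1)}2.$$
Hence $V(1)\ge L$ and $U\ge2L/3$.

Now sample in every slot and transmit when $h(t)\le A(t)-2$. The value $z=A(t)-2$ at a transmission is uniform on $\{0,\dots,L\}$. The corresponding cycle has length $z+1$, and its total excess age and its expected cost both equal $z(z+1)/2$. Both long-run averages are therefore $L/3$. Thus $\bar A^*-2\le U/2$, and equality follows.

### B. Effect of Channel Variability

Formula (5) rewards channels that offer occasional cheap slots. Take $n=2$, free sampling, updating cost $1/h$, and $B=1/30$.

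If $h\equiv1$, at most one update per 30 slots is affordable on average, and convexity gives $\bar A^*\ge16.5$. If $h$ is uniform on $\{1/2,3/2\}$, then $T=20$ and $p_2=1/2$ are feasible and give $\bar A=12.5$. The more scattered channel has the same mean gain and a lower AoI. The comparison persists with age caps of at least 31, so Corollary 1 of [1] does not hold in general.

## VI. Conclusion

For one flow over i.i.d. channels, periodic sampling with one packet in flight loses at most a sharp factor of two in any network. Pipelines admit an explicit formula, and independently fading lines admit an approximation scheme. Independent devices on a collision channel decompose with a constant loss. Channels with memory, multicast flows, and the best constant for multiple devices are not covered here.

## Appendix

### A. Proof of Lemma 1

Fix $r\ge1$. Sample $j$ is taken in slot $r$ or later exactly when $\xi+jT>r-1$. The first such grid point is $r-1+x$, with $x$ uniform on $(0,T]$. Let $G$ be the number of failed runs from that point until the first success, so that $\mathbb EG=1/\beta-1$. Let $\theta'$ be the duration of the successful run. Then
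$$R(r)-r=\lceil x+GT\rceil+\theta'.$$
This law does not depend on $r$, so by (2) its mean is $\bar A$. This proves (4). Runs occur at rate $1/T$, which gives the cost. ∎

### B. Proof of Theorem 1-A)

*Step 1: A stationary policy.* Let $\omega(t)=(h(t),s(t),u(t),\ell(t))$. Call a law of $(\omega(t))_{t\ge0}$ *admissible* if $u(t)\in\mathcal U(h(t))$ and if $h(t)$ and $\ell(t)$ have their prescribed conditional laws given everything that precedes them. These conditions are linear in finite-dimensional marginals. They are preserved by shifts, mixtures, and weak limits. Every admissible law is generated by a policy, namely its conditional laws of $(s(t),u(t))$.

Take a feasible policy $\pi$ and shift its trajectory by a uniform $r\in\{0,\dots,N-1\}$. The alphabet is finite, so a subsequence converges as $N\to\infty$. The limit is a stationary admissible law with $\mathbb E\mathbf C(0)\le\mathbf B$.

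The event $\{R(r)-r>x\}$ equals $\{A(r+x)>x\}$, and it is a fixed function of $\omega(r),\dots,\omega(r+x-1)$. Hence, under the limit law, $\tau=R(0)$ satisfies
$$\sum_{x\le x_0}\Pr(\tau>x)\le\limsup_N\frac1N\sum_{t<N+x_0}\mathbb E_\pi A(t)=\bar A(\pi)$$
for every $x_0$. Thus $\mathbb E\tau\le\bar A(\pi)$. A further limit along a minimizing sequence of policies gives a stationary admissible law with $\mathbb E\mathbf C(0)\le\mathbf B$ and $\mathbb E\tau\le\bar A^*$.

*Step 2: A deadline.* Let $\theta=\tau-1\ge1$ be the slot in which marker $0$ is delivered. Put
$$F(H)=\Pr(\theta\le H),\qquad M(H)=\mathbb E\min\{\theta,H\},\qquad\kappa=2\mathbb E\theta-1.$$
We claim that some integer $H\ge1$ has $F(H)>0$ and
$$\frac{M(H)}{F(H)}+\frac{H-1}2\le\kappa.\tag{10}$$

Suppose not. For $1\le H\le\kappa$, we then have $F(H)<M(H)/\rho_H$, where $\rho_H=\kappa-(H-1)/2\ge1$. Let $\widetilde M(H)=H\rho_H/\kappa$, so that $M(1)=\widetilde M(1)=1$. If $M(H)\ge\widetilde M(H)$ and $H\le\kappa$, then
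$$M(H+1)=M(H)+1-F(H)>1+\widetilde M(H)\Big(1-\frac1{\rho_H}\Big)=\widetilde M(H+1).$$
By induction, $\mathbb E\theta>\widetilde M(\lfloor\kappa\rfloor+1)$. But $\widetilde M$ is a concave quadratic that equals $(\kappa+1)/2=\mathbb E\theta$ at both $\kappa$ and $\kappa+1$. This contradiction proves (10).

*Step 3: The single-packet strategy.* Under the stationary law, let $S\ge0$ be the first sampling slot, and let $\alpha=\Pr(S<H)$. Since $S<\theta$, we have
$$0<F(H)\le\alpha\le H\,\mathbb Es(0).$$

The strategy first draws a fictitious history $\omega(0),\dots,\omega(S)$ conditioned on $S<H$. It identifies its real sample with the sample of slot $S$. It then follows the stationary policy through slots $S+1,\dots,H$ on the real channels. Further sampling decisions are drawn but not executed.

Because $S$ is a stopping time, this reproduces the stationary law conditioned on $S<H$. The set of nodes holding the real sample evolves exactly as $\{v:\sigma_v\ge0\}$, since later samples would reach only node $1$, which is already in that set. Therefore
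$$\beta=F(H)/\alpha,\qquad\Theta\le\mathbb E[\theta\mid\theta\le H].$$

Choose $T=H/\alpha\ge H$. By stationarity and nonnegativity of the costs,
$$\mathbf e\le\mathbf C_s+\frac H\alpha\,\mathbb E\mathbf C_u\le T\big(\mathbb Es(0)\,\mathbf C_s+\mathbb E\mathbf C_u\big)\le T\mathbf B.$$
Finally, (4) and (10) give
$$\bar A\le\frac H{F(H)}-\frac H2+\mathbb E[\theta\mid\theta\le H]+1=\frac{M(H)}{F(H)}+\frac H2+1\le2\mathbb E\tau-1.\qquad∎$$

### C. Proof of Theorem 2

*Upper bound.* Under a periodic threshold policy, a marker waits $(T-1)/2$ slots on average for a sampling slot. It then spends a geometric time of mean $1/p_i$ at stage $i$. Each stage fires at most once per sample, at conditional mean cost $e_i(p_i)$. With (2), this proves (5).

Under finite mixtures, the right-hand sides of (5) form a convex set. For large $T$, the cost bounds are strictly below $\mathbf B$. Lagrange duality therefore holds with an attained multiplier. The Lagrangian separates over the $p_i$, so the constrained infimum is $U$.

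*Lower bound.* Fix $\boldsymbol\lambda$ and a feasible policy with finite AoI, and write $c_i'=\lambda_{j(i)}c_i$. Condition on the past, and let $p$ be the probability that stage $i$ fires. For every $y\ge0$ determined by the past,
$$\mathbb E[u_ic_i'+(1-u_i)y]\ge p\lambda_{j(i)}e_i(p)+(1-p)y\ge p\,x_i(y).\tag{11}$$

Define
$$Z_i(t)=t-\sigma_i(t)-i,\qquad D_i=\sigma_{i-1}-\sigma_i\ge0,\qquad W_i=(1-u_i)D_i.$$
Then $Z_0=0$ and
$$Z_i(t+1)=Z_i(t)+1-u_i(t)D_i(t)=Z_{i-1}(t)+W_i(t).$$
For $t\ge0$, it follows that
$$0\le Z_i(t+i)\le Z_n(t+n),\qquad\sum_iW_i(t+i)=Z_n(t+n+1).\tag{12}$$

On the nonnegative integers, $x_i$ is concave, nondecreasing, and at most $\mathbb Ec_i'$. Let $\phi_i\le x_i$ be concave and nondecreasing with $\phi_i(0)=0$, and write $\Delta\phi_i(z)=\phi_i(z+1)-\phi_i(z)$. By subadditivity, for $t\ge i$,
$$\phi_i(Z_i(t+1))\ge\phi_i(Z_i(t)+1)-u_i(t)\,x_i(D_i(t)).$$
Applying (11) with $y=D_i(t)$ gives
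$$\mathbb E\Delta\phi_i(Z_i(t))\le\mathbb E\big[\phi_i(Z_i(t+1))-\phi_i(Z_i(t))+u_i(t)c_i'(t)+W_i(t)\big].$$

Let $Z$ be distributed as $Z_n(t+n)$, with $t$ uniform on $\{0,\dots,N-1\}$. Average the last inequality over slots $i,\dots,i+N-1$ and sum over $i$. Since $\Delta\phi_i$ is nonincreasing, (12) yields
$$\sum_i\mathbb E\Delta\phi_i(Z)\le\bar A-n+\boldsymbol\lambda\cdot\mathbf B+o(1),\tag{13}$$
where the error term does not depend on the $\phi_i$.

We now adapt the $\phi_i$ to the law of $Z$, which has finite support. Let $\widehat G$ be the least concave majorant of $G(y)=\Pr(Z<y)$ on $\{0,\dots,\max Z+1\}$. Let its vertices be $0=y_0<\dots<y_k$. Write $\gamma_l$ for its slope on $[y_l,y_{l+1}]$, and set $\gamma_k=0$.

Let $\phi_i$ interpolate $x_i$ linearly between the vertices and be constant after $y_k$. This choice has the required properties. Since $G=\widehat G$ at the vertices,
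$$\sum_i\mathbb E\Delta\phi_i(Z)=\sum_{l<k}\gamma_l\big(X(y_{l+1})-X(y_l)\big)=\sum_{l<k}(\gamma_l-\gamma_{l+1})X(y_{l+1}).$$
The coefficients in the last sum are nonnegative. By (7), with $V=V(\boldsymbol\lambda)$, we have $X(y)\ge\sum_{z<y}(V-z)$ for every integer $y\ge1$. Substituting this and reversing the summation by parts gives
$$\sum_i\mathbb E\Delta\phi_i(Z)\ge\sum_z\big(\widehat G(z+1)-\widehat G(z)\big)(V-z)\ge V-\mathbb EZ,$$
where the last step uses $\widehat G\ge G$.

Combining this with (13) and letting $N\to\infty$ gives $V-\boldsymbol\lambda\cdot\mathbf B\le2(\bar A-n)$. Maximizing over $\boldsymbol\lambda$ completes the proof. ∎

### D. Proof of Theorem 3

Write $V=V(\boldsymbol\lambda)=U+\boldsymbol\lambda\cdot\mathbf B$. Doubling every period in a mixture shows that the value of (7) at budget $\mathbf B/2$ is at most $2U+1/2$. That value is at least $U+\boldsymbol\lambda\cdot\mathbf B/2$. Hence $V\le3U+1$ and $Y\le6U+3$.

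For A), it thus suffices to show that every feasible policy with finite AoI satisfies
$$\bar A-n+\boldsymbol\lambda\cdot\mathbf B\ge V-Y\psi(\delta).\tag{14}$$
This is trivial for $\delta\ge1$. Otherwise, put
$$\gamma=\delta^{1/3},\qquad\eta=\frac{\gamma}{\delta Y^2},\qquad g=\lceil\gamma Y\rceil.$$

*Step 1: Concentration for one marker.* Let $w(r)=R(r)-r-n$ be the number of slots in which marker $r$ waits. Let $E(r)$ be the sum of the costs $c_i'$ of the $n$ activations that move it. We claim that, for $1\le y\le Y$,
$$\mathbb E\exp\big(\eta[(1-\gamma)X(y)-yw(r)-E(r)]\big)\le1.\tag{15}$$

Consider a slot in which the marker is in front of stage $i$, and condition on the past. Put $c=c_i'-\underline c_i\ge0$, $x=x_i(y)-\underline c_i\ge0$, and $x'=(1-\gamma)x$. Inequality (11), applied to the rule that fires when $c<x+y$, gives $\mathbb E(x+y-c)^+\le y$. Hence $\zeta=(1-c/(x'+y))^+$ lies in $[0,1]$ and has mean at most $y/(x+y)$.

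For any decision, $u_i(x'-c)-(1-u_i)y\le\zeta x'-(1-\zeta)y$. By convexity,
$$\mathbb Ee^{\eta[u_i(x'-c)-(1-u_i)y]}\le\frac{ye^{\eta x'}+xe^{-\eta y}}{x+y}\le1.$$
For the last step, note that $\eta(x+y)\le\gamma$, so
$$y(e^{\eta x'}-1)\le(1-\gamma)\eta xye^{\eta x}\le\eta xye^{-\eta y}\le x(1-e^{-\eta y}).$$

The running product of these exponentials is a nonnegative supermartingale. Also $R(r)<\infty$ almost surely, because the average AoI is finite. At delivery, the product is at least the exponential in (15). Fatou's lemma proves the claim.

Let $\Gamma(r)$ be the maximum of $[(1-\gamma)X(y)-yw(r)-E(r)]^+$ over the positive multiples $y\le Y$ of $g$, or zero if there are none. By (15) and Jensen's inequality,
$$\mathbb E\Gamma(r)\le\eta^{-1}\ln(1+1/\gamma).$$

*Step 2: Batches.* Consider the markers that are multiples of $g$ and are delivered by time $N$. Group those with equal delivery times into batches. If a batch has $k$ markers, call $y=kg$ its size, and let $r$ be its newest marker. Its markers have waiting times $w(r)+lg$, for $0\le l<k$.

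For each marker $r'$ of the batch and $0\le b<g$, we have $\min\{R(r'+b),N\}\ge R(r')$. After $n$ is subtracted from each term of (2), the terms with these indices $r'+b$ therefore sum to at least
$$yw(r)+\frac{y(y-1)}2-y(g-1).$$

Two markers that share an activation stay together afterwards. So the newest markers of different batches use disjoint activations, and each batch can be charged the energy $E(r)$. Moreover,
$$yw(r)+\frac{y(y-1)}2+E(r)\ge(1-\gamma)Vy-\Gamma(r).$$
For $y\le Y$ this follows from (7). For $y>Y$ it follows from $(y-1)/2\ge V$.

The remaining terms of (2), after subtracting $n$, are nonnegative except for a bounded number near $N$. Summing over batches gives
$$\sum_{t<N}\big(A(t)-n+\boldsymbol\lambda\cdot\mathbf C(t)\big)\ge\big((1-\gamma)V-g+1\big)\sum_{\text{batches}}y-\sum_{r<N,\ g\mid r}\Gamma(r)-O(1).$$

The sizes sum to a number between $N-A(N)$ and $N+g$. Since the average AoI is finite, $\mathbb EA(N)/N\to0$ along a subsequence. Along it, we obtain
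$$\bar A-n+\boldsymbol\lambda\cdot\mathbf B\ge V-\gamma V-(g-1)-\frac{\ln(1+1/\gamma)}{\eta g}.$$
The three losses are at most $\gamma Y/2$, $\gamma Y$, and $\gamma Y\ln(1+1/\gamma)$. This proves (14).

*Step 3: Identical hops.* By concavity and symmetry, we may choose $\boldsymbol\lambda$ so that $x_2=\dots=x_n$. The minimizing period in (7) is at most $Y$, and $X(y)/y$ is nonincreasing. Hence $X(Y)\le VY\le Y^2/2$, and $x_i(Y)\le Y^2/n$ for $i\ge2$.

Also $x_1(Y)=\underline c_1$ and $Y\ge U+1$. So $\delta=2/\min\{n,U+1\}$ satisfies the condition in A). The error in (8) is then $O(Un^{-1/3}\log n)$ if $U+1\ge n$, and $O(n^{2/3}\log n)$ otherwise. It is $o(U)$ when $n,U\to\infty$. This proves B). ∎

### E. Proof of Theorem 4

*The linear program.* Switching off a stage with no tracked marker in front of it preserves feasibility, does not affect the tracked markers, and does not increase any cost. So at most $m$ stages matter in a slot.

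Introduce one variable for the probability of each combination of slot, marker positions, channel states of these stages, and feasible action on them. Every causal policy satisfies the flow-conservation equations for these variables. Conversely, every nonnegative solution is realized by choosing actions in proportion to it. This is the usual occupation-measure construction [16]. The objective and constraints of (9) are linear in these variables, and there are at most $H(2(n+2)N_h)^m$ of them.

*The value of (9) bounds the AoI.* Repeat a feasible solution independently, which meets the budgets. A marker that is undelivered at the end of its frame arrives no later than the first marker of the next frame. Thus the first marker of a frame has mean delay at most $M_0/(1-q_0)\le a$, and marker $jT$ has mean delay at most $M_j+aq_j$. Every untracked marker arrives no later than the next tracked one. By (2), the AoI is at most the objective of (9).

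*The value of (9) is nearly optimal.* Let $\mu=\bar A^*$ and $a\ge2\mu$. Use the stationary policy of Appendix B for one frame. Each $\tau_j$ has the law of $\tau$, so
$$M_j\le\mu,\qquad q_0\le\frac\mu H,\qquad\sum_jq_j=\sum_{l=1}^m\Pr(\tau>lT)\le\frac\mu T.$$
Since $H\ge2a/\epsilon$, this policy is feasible in (9), with objective at most
$$\frac{\epsilon a}8+\mu+\frac{\epsilon\mu}2.$$

This is at most $(1+\epsilon)\mu$ for $2\mu\le a<4\mu$, and at most $a/2$ for $a\ge4\mu$. The value of (9) is always at least $\mu$, so the algorithm cannot stop while $a<2\mu$. It therefore tries some $a\in[2\mu,4\mu)$ and stops with $a<8\mu$. Throughout, $H=O(\mu/\epsilon^2)$, which gives the running time. ∎

### F. Proof of Theorem 5

*Part A).* Under the joint policy, the trajectory of each device has an admissible law for its own network. Carry out the shift averaging in Step 1 of Appendix B for all devices along a common subsequence. The stationary laws obtained meet the budgets, have $\mathbb E\tau\le\bar A_k$, and have airtimes that sum to at most $1$. Treat airtime as one more cost coordinate and apply Steps 2 and 3.

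*Part B).* Call the period between two resets of $P$ a *round*. Each device executes exactly one step per round, and no slot contains two radio actions. Round $\rho$ lasts $\Phi_\rho=1+N_\rho$ slots, where $N_\rho$ is its number of radio actions.

Whether device $k$ executes in a slot depends only on the past and on the draws of lower-numbered devices. Each executed step therefore uses a fresh channel state with the correct law. Indexed by rounds, the $K$ trajectories are independent, stationary, and distributed as if each device were alone. The first $N$ slots contain at most $N$ steps of any device, so the budgets hold.

Fix $k$, and let $\widetilde A(\rho)$ be its AoI measured in rounds, so that $\mathbb E\widetilde A(\rho)=a_k$. The sum of its true AoI over the slots of round $\rho$ is at most
$$\Sigma_\rho=\Phi_\rho\sum_{l=0}^{\widetilde A(\rho)}\Phi_{\rho-l}.$$

Let $f\le1$ be the total airtime, and let $N_\rho'$ count the radio actions of the other devices. Then $\Phi_\rho\le2+N'_\rho$, and the process $N'$ is independent of $\widetilde A$. Each $N'_\rho$ is a sum of independent Bernoulli variables with total mean at most $f$, so
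$$\mathbb E(2+N'_\rho)^2\le(2+f)^2+f=(1+f)(4+f).$$
By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\Sigma_\rho\le(a_k+1)(1+f)(4+f).$$

By the law of large numbers for the independent runs, the average round length tends to $1+f$ almost surely. Fix $\epsilon>0$. Outside an event of vanishing probability, the first $N$ slots lie in the first $\lceil(1+\epsilon)N/(1+f)\rceil$ rounds. They always lie in the first $N$ rounds. The $\Sigma_\rho$ are identically distributed and integrable, so the exceptional event contributes $o(N)$ to the expected total age. Letting $\epsilon\to0$, the average AoI is at most
$$\frac{\mathbb E\Sigma_\rho}{1+f}\le5(a_k+1).\qquad∎$$

## References

[1] B. Zhou and W. Saad, "Joint status sampling and updating for minimizing age of information in the Internet of Things," *IEEE Trans. Commun.*, 2019; arXiv:1807.04356.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

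[3] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547.

[4] Y. Gu, Q. Wang, H. Chen, Y. Li, and B. Vucetic, "Optimizing information freshness in two-hop status update systems under a resource constraint," arXiv:2007.02531.

[5] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," arXiv:1803.06471.

[6] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," *IEEE/ACM Trans. Netw.*, 2020.

[7] H. Tang, J. Wang, L. Song, and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," arXiv:1912.05947.

[8] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," arXiv:1712.10061.

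[9] R. D. Yates, "Age of information in a network of preemptive servers," arXiv:1803.07993.

[10] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217.

[11] V. Ramani, I. Seskar, and R. D. Yates, "Timely and energy-efficient multi-step update processing," arXiv:2411.19854.

[12] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, 1993.

[13] J. J. McCall, "Economics of information and job search," *Quart. J. Econ.*, 1970.

[14] A. J. Clark and H. Scarf, "Optimal policies for a multi-echelon inventory problem," *Manage. Sci.*, 1960.

[15] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Manage. Sci.*, 1985.

[16] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
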